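# Quasi-Polynomial Approximation of MAX-3LIN and MAX-$k$CSP with $n^{k/2}$ Well-Spread Constraints

Claude

*Autonomous unpublished manuscript*

Random planted instances of MAX-3LIN become tractable at about $n^{3/2}$ equations. We show that, if quasi-polynomial time is allowed, a counting condition on the left-hand sides can replace all of the randomness. Every instance of MAX-3CSP over a fixed alphabet can be approximated within additive error $\varepsilon$ in randomized time $\exp((\operatorname{tr}(P^4)\log n/\varepsilon)^{O(1)})$, where $P$ is the random walk between variables that share a constraint. This time is quasi-polynomial, for example, on every hypergraph of girth at least five with $\Omega(n^{3/2})$ edges. We prove a corresponding theorem for every arity $k\ge3$. For even $k$ it covers all unweighted instances with $\Omega(n^{k/2})$ constraints no two of which share $k/2$ variables. For even $k$, under the randomized Exponential Time Hypothesis, the running time of the general theorem cannot be made polynomial.

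## 1 Introduction

A 3LIN-equation has the form $x_ix_jx_l=b$ over $\{-1,+1\}$. Watanabe [Wat11] studied how to recover a planted solution from random equations with randomly perturbed right-hand sides. His algorithm guesses $\log n$ variables and runs a spectral form of message passing on the resulting 2LIN-equations. It works once the number of equations is a large constant times $n^2/\log n$. Later algorithms need only about $n^{3/2}$ equations, and about $n^{k/2}$ for arity $k$ [FPV15, SH26]. In the worst case, however, MAX-3LIN is NP-hard to approximate better than by a random assignment [Hås01]. We ask which property of the random instances makes them easy.

For two-variable constraints there is a good answer: it suffices that the constraint graph has few large eigenvalues [BRS11]. For larger arity, the known answers need much more. The scheme of [AKK99] needs $\Omega(n^k)$ constraints, and density alone gives no subexponential scheme at $n^{k-1}$ constraints [FLP16]. The scheme of [AJT19] needs high-dimensional expansion. For $k=3$ this concerns a graph between variables and pairs of variables, which is a union of disjoint stars when no two constraints share a pair. At $n^{k/2}$ constraints, one can handle adversarial signs on a random hypergraph [dT23], or random noise on an adversarial hypergraph [GHKM23]. Both results keep one source of randomness.

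We show that neither source is needed. For $k=3$, let $P$ be the walk that moves from a variable to a random other variable of a random constraint containing it. We find an assignment within $\varepsilon$ of the optimum in time
$$\exp\big((\operatorname{tr}(P^4)\log n/\varepsilon)^{O(1)}\big).$$
Thus it suffices that an ordinary graph has few four-cycles. The predicates and the optimal value are arbitrary. For general $k$, the role of $\operatorname{tr}(P^4)$ is played by a collision parameter $\kappa$ (Theorem 2). It is polylogarithmic for random hypergraphs with $n^{k/2}$ edges, and bounded for many highly structured hypergraphs of that size.

We also obtain a worst-case form of the recovery problem of [Wat11]. Suppose that each variable lies in $\Omega(\sqrt n)$ equations, no two equations share two variables, and any two variables have $O(1)$ common neighbors. An adversary may perturb a fraction $q<1/2$ of the equations at every variable, for fixed $q$. We list all possible planted solutions in quasi-polynomial time (Theorem 3). On the negative side, for even $k$ and bounded $\kappa$, time $\exp((\log n)^{2-o(1)})$ is necessary under the randomized Exponential Time Hypothesis, ETH for short (Theorem 4). For odd $k$ we do not know whether polynomial time is possible.

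Our algorithm keeps the outline of [Wat11], guessing a few variables and then iterating a spectral step, but it is not a local algorithm. Guessing a sample goes back to [AKK99], and its combination with matrix concentration and convex fitting is close to [BH15]. We use a lifted matrix of the kind found in [KW04, WEM19]. Its form is suggested by the chains of Kothari and Manohar [KM24]. The main new step is Lemma 5, which splits this matrix into a part of small norm and a part to which every variable contributes little.

## 2 Preliminaries

The arity $k\ge3$ and the alphabet $\Sigma$ are fixed, and implicit constants may depend on them. Logarithms are binary, $\mathbb E_u$ is a uniform average, and "w.h.p." means with probability $1-o(1)$. Running times omit a polynomial in the input length. We ignore rounding errors in numerical linear algebra, which only affect constants.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\rm tr}$ for the trace norm. Let $\|M\|_4=(\operatorname{tr}(MM^{\rm T})^2)^{1/4}$. On nonnegative matrices this norm is monotone in the entries. A matrix whose absolute row and column sums are at most 1 has operator norm at most 1.

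We use the matrix Bernstein inequality [Tro15, Corollary 6.2.1]. Let $R$ be a random $N_1\times N_2$ matrix with $\|R\|\le\Lambda$ and $\|\mathbb ERR^{\rm T}\|,\|\mathbb ER^{\rm T}R\|\le v$. The mean $\overline R$ of $s$ independent copies satisfies
$$\Pr[\|\overline R-\mathbb ER\|\ge\eta]\le(N_1+N_2)\exp\left(-\frac{s\eta^2}{2v+4\Lambda\eta/3}\right).\tag{1}$$
One can always take $v=\Lambda^2$.

### 2.1 MAX-$k$CSP and its Collision Parameter

An instance is a set of constraints on $n$ variables. A constraint $e$ has a tuple $(e_1,\dots,e_k)$ of distinct variables, a payoff $\varphi_e:\Sigma^k\to[0,1]$, and a weight $w_e\ge0$, where $\sum_ew_e=1$. The value of $x\in\Sigma^n$ is $\sum_ew_e\varphi_e(x_{e_1},\dots,x_{e_k})$, and OPT is the largest value. An *unweighted* instance has $m$ constraints of weight $1/m$. Two variables are *neighbors* if they share a constraint.

For distinct $i_1,\dots,i_r$, let $w(i_1,\dots,i_r)$ be the total weight of the constraints containing all of them. It is 0 if a variable is repeated. Put $h=\lfloor k/2\rfloor$, and let $W$ be the $n^h\times n$ matrix $W[J,v]=w(J,v)$. The *collision parameter* is
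$$\kappa=\begin{cases}n^h\sum_{J\in[n]^h}w(J)^2,&k=2h,\\[2pt] n^{2h+2}\,\|W\|_4^4,&k=2h+1.\end{cases}$$
It is at least 1, is computable in polynomial time, and does not depend on the payoffs.

### 2.2 Basic Properties of the Collision Parameter

**Proposition 1** *Consider unweighted instances, and let $C$ be a constant.*

1. *Let $k=3$ and $m\ge n^{3/2}/C$. If no two constraints share two variables, and any two variables have at most $C$ common neighbors, then $\kappa=O(1)$.*
2. *Let $k$ be even and $m\ge n^{k/2}/C$. If no two constraints share $k/2$ variables, then $\kappa=O(1)$.*
3. *If $m\ge n\log n$ tuples are chosen independently and uniformly, then $\kappa=O(1+n^k\log^2n/m^2)$ w.h.p.*

**Proof.** In case 1, $mW$ is the adjacency matrix of the neighbor graph. Its degrees satisfy $\sum_id_i(d_i-1)\le Cn^2$. Hence $\|mW\|_4^4\le\sum_id_i^2+C^2n^2=O(n^2)$. In case 2, $w(J)\le1/m$ and $\sum_Jw(J)\le k^h$.

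In case 3 with $k$ even, the mean of the vector $(w(J))_J$ has squared norm $O(n^{-h})$. Its total variance is $O(1/m)$, and Markov's inequality applies. For odd $k$ we have $\|\mathbb EW\|_F=O(n^{-(h+1)/2})$. By (1) with $\Lambda=O(1)$ and $v=O(1/n)$, w.h.p. $\|W-\mathbb EW\|=O(\sqrt{\log n/(mn)})$. Finally, $\|W-\mathbb EW\|_4^4\le n\|W-\mathbb EW\|^4$. $\square$

**Remark.** *Case 1 includes all hypergraphs of girth at least five with $\Omega(n^{3/2})$ edges; see [LV03] for constructions. Case 2 includes the affine lines of $\mathbb F_4^D$. That hypergraph is far from random: with all right-hand sides $+1$, its 4LIN-equations are solved by $(-1)^{\operatorname{Tr}g}$ for every quadratic polynomial $g$.*

## 3 The Algorithm

A *fractional assignment* $z$ gives each variable $u$ a distribution $z_u$ on $\Sigma$. Assignments are identified with point masses. Define
$$F(z^1,\dots,z^k)=\sum_{\alpha\in\Sigma^k}\sum_ew_e\varphi_e(\alpha)\prod_{j=1}^kz^j_{e_j}(\alpha_j).$$
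For each $\alpha$, the inner sum is a $k$-linear form $T_\alpha$ in the vectors $(z^j_u(\alpha_j))_{u\in[n]}$. We identify a form with its tensor of coefficients.

Call $z$ an *$\varepsilon$-substitute* for $x$ if replacing $x$ by $z$ in any one argument changes $F$ by at most $\varepsilon$, whatever fractional assignments occupy the other arguments. Then $F(z,\dots,z)$ is within $k\varepsilon$ of the value of $x$. Since the variables of a constraint are distinct, the method of conditional expectations rounds $z$ to an assignment of value at least $F(z,\dots,z)$.

An *$\eta$-certificate* for one argument of a multilinear form $T$ is a family of matrices $M_1,\dots,M_n$ such that
$$|T(\dots,z,\dots)|\le\eta+\|\mathbb E_uz_uM_u\|\tag{2}$$
whenever $z$ occupies that argument and all arguments have entries in $[-1,1]$. It has *width* $\Lambda\ge1$ if every $\|M_u\|\le\Lambda$. It has *dimension* $N$ if the matrices have at most $N$ rows and columns.

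Suppose that for each $\chi=(j,\alpha)$ we have an $\eta$-certificate $(M^\chi_u)$ for argument $j$ of $T_\alpha$, of width $\Lambda$ and dimension $N$. Write $M^\chi(z)=\mathbb E_uz_u(\alpha_j)M^\chi_u$. Figure 1 gives the algorithm.

> **procedure Fit**
>
> Draw $s=\lceil c\Lambda^2\eta^{-2}\log(2N)\rceil$ independent uniform variables $u_1,\dots,u_s$, where $c$ is a large constant. For every assignment $\xi$ to them, do the following.
>
> 1. For every $\chi=(j,\alpha)$, set $Y^\chi:=\frac1s\sum_{i:\,\xi(u_i)=\alpha_j}M^\chi_{u_i}$. Let every $z_u$ be uniform.
> 2. Repeat at most $\lceil\Lambda^2/\eta^2\rceil+1$ times:
>    - If $\|Y^\chi-M^\chi(z)\|\le3\eta$ for all $\chi$, output $z$ and go to the next $\xi$.
>    - Otherwise find $\chi=(j,\alpha)$ and unit vectors $f,f'$ with $f^{\rm T}(Y^\chi-M^\chi(z))f'\ge2\eta$.
>    - For all $u$ in parallel, add $\eta\Lambda^{-2}f^{\rm T}M^\chi_uf'$ to $z_u(\alpha_j)$, and project $z_u$ onto the probability simplex.

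**Figure 1.** Guessing seeds and fitting a fractional assignment

**Lemma 1** *For each fixed assignment $x$, with probability at least $1/2$, **Fit** outputs a $5|\Sigma|^k\eta$-substitute for $x$.*

**Proof.** Consider the guess $\xi$ that agrees with $x$. By (1), with probability at least $1/2$ we have $\|Y^\chi-M^\chi(x)\|\le\eta$ for all $\chi$. In an update, the numbers $g_u=f^{\rm T}M^\chi_uf'$ then satisfy
$$|g_u|\le\Lambda,\qquad \mathbb E_u\,g_u\big(x_u(\alpha_j)-z_u(\alpha_j)\big)\ge\eta.$$
Projection does not increase the distance to $x_u$. So $\mathbb E_u\|x_u-z_u\|^2$ drops by at least $\eta^2/\Lambda^2$. It starts below 1, so some $z$ is output. This $z$ has $\|M^\chi(z-x)\|\le4\eta$ for all $\chi$. Apply (2) to $z-x$ and sum over $\alpha$. $\square$

It remains to construct certificates for which $\Lambda$ and $\log N$ are small.

## 4 Certificates for Forms with Four Arguments

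Every arity will be reduced to a tensor $T(u,a,c,d)$ with $u,d\in[n]$ and $a,c$ in a finite set $X$. Let $\mu_{ua}$ be the matrix obtained by summing $|T|$ over $c$ and $d$, and define the other marginals in the same way. We call $\mu_{ua},\mu_{uc},\mu_{da},\mu_{dc}$ the *cross marginals*. Nothing is assumed about $\mu_{ac}$.

**Theorem 1** *Let $\rho\ge1$ and $0<\eta<1/2$. Suppose that each cross marginal $\mu$ has $n|X|\,\|\mu\|_F^2\le\rho$, and that $\|n\mu_{ud}\|_4\le\rho$. Then, for some $K=(\rho\log(n|X|)/\eta)^{O(1)}$, an $\eta$-certificate for the first argument of $T$, of width $K$ and dimension $2^K$, can be computed in time $2^{O(K)}$.*

### 4.1 Modification of the Tensor ⇒ Lifted Matrix

We modify $T$ in three steps. Their errors and scale factors are absorbed by the bound on $K$.

First, delete every entry at which some cross marginal exceeds $\rho/(\eta n|X|)$. By Markov's inequality, the deleted entries have total absolute value at most $4\eta$.

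Second, replace $X$ by two disjoint copies of itself, one for $a$ and one for $c$. Divide $T$ by $2\rho/\eta$, and rename the correspondingly reduced error as $\eta$. Writing $Q=n\mu_{ud}$, we now have
$$\text{every entry of a cross marginal is at most }\frac1{n|X|},\qquad\|Q\|_4\le1.\tag{3}$$
By multilinearity, it suffices to bound $T(z,y,y,x)$ for $y\in\{-1,+1\}^X$.

Third, put
$$r=\lceil\log n\rceil,\qquad\lambda=\eta/r,\qquad\delta=\lambda^2/2,\qquad\beta=(\delta^2\eta)^{-1/4}.$$
Let $Q^0$ be the part of the singular value decomposition of $Q$ with singular values above $\delta$. Then $\|Q^0\|_F^2\le\delta^{-2}$. So at most $\eta n$ rows and $\eta n$ columns of $Q^0$ have norm above $\beta^2/\sqrt n$. Set these rows and columns to zero in $Q^0$ and $Q$, and delete the corresponding entries of $T$. By (3), this costs at most $2\eta$. Now (3) still holds, and
$$\|Q-Q^0\|\le\delta,\qquad\text{all rows and columns of }Q^0\text{ have norm at most }\beta^2/\sqrt n.\tag{4}$$

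Define the matrices
$$B[(u,a),(d,c)]=n|X|\,T(u,a,c,d),$$
$$Q_c[u,d]=\sum_a\big|B[(u,a),(d,c)]\big|,\qquad Q'_a[u,d]=\sum_c\big|B[(u,a),(d,c)]\big|.$$
By (3), their absolute row and column sums are at most 1. Also $\mathbb E_cQ_c=\mathbb E_aQ'_a=Q$.

Call a block $(c_1,\dots,c_b)\in X^b$ *good* if both $\mathbb E_iQ_{c_i}$ and $\mathbb E_iQ'_{c_i}$ are within $\delta$ of $Q$ in operator norm. By (1), for some $b=O(\delta^{-2}\log(n/\eta))$ all but an $\eta^2$ fraction of the blocks are good. This is the phenomenon behind the Alon–Roichman theorem [AR94].

Let $L=\lceil\lambda^{-2}\rceil$. The lifted matrix is indexed by pairs $(u,S)$, where $u\in[n]$ and $S\in X^{Lb}$ consists of $L$ blocks. Its order is $N=n|X|^{Lb}$. Let $B_\nu$ act as $B$ on $u$ and the $\nu$th entry of $S$, and as the identity on the other entries. Let $\Pi_j$ be the coordinate projection onto the pairs whose $j$th block is good. Put
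$$A_j=\Pi_j\big(\mathbb E_{\nu\in\text{block }j}B_\nu\big)\Pi_j,\qquad A=\frac1L\sum_{j=1}^LA_j.$$
All of these matrices have norm at most 1.

**Lemma 2** *Let $z,x\in[-1,1]^n$ and $y\in\{-1,+1\}^X$, and let $\psi$ be the unit vector $\psi(S)=|X|^{-Lb/2}\prod_\nu y_{S_\nu}$. Then*
$$\Big|\frac1n\langle z\otimes\psi,A(x\otimes\psi)\rangle-T(z,y,y,x)\Big|\le2\eta.$$

**Proof.** With $B_\nu$ in place of $A$ the difference is zero, since every other entry of $S$ contributes a factor $\mathbb E_ay_a^2=1$. All entries of $\psi$ have the same absolute value. So $\Pi_j$ moves each of $z\otimes\psi/\sqrt n$ and $x\otimes\psi/\sqrt n$ by at most $\eta$. $\square$

### 4.2 Spectral Analysis of the Lifted Matrix

Informally, we show that a vector on which $A$ is large must be spread over many values of $u$. We need this for whole subspaces at once, so we consider vectors $\Phi$ with entries $\Phi(u,S)\in\mathbb R^p$, for arbitrary $p$. Our matrices act on each of the $p$ coordinates separately. The three lemmas below are proved in Appendix A.

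For $0\le j\le L$, a *level-$j$ test* is a family of positive semidefinite $p\times p$ matrices $G(u,S)$ such that

- $G(u,S)$ depends only on $u$ and the first $j$ blocks of $S$, and
- $\mathbb E_uG(u,S)^2\preceq I$ for every $S$.

Define
$$\|\Phi\|_{[j]}^2=\max_G\sum_{u,S}\Phi(u,S)^{\rm T}G(u,S)\Phi(u,S),$$
where $G$ ranges over the level-$j$ tests. This measures how concentrated $u$ is when $j$ blocks are known. The identity is a test, and every test has $G\preceq\sqrt n\,I$. Hence
$$\|\Phi\|\le\|\Phi\|_{[0]}\le\dots\le\|\Phi\|_{[L]}\le n^{1/4}\|\Phi\|.\tag{5}$$
Each $\|\cdot\|_{[j]}$ is a maximum of seminorms, and so is a norm. Let $\|\cdot\|^*_{[j]}$ be its dual.

The first lemma says that $A_j$ reduces concentration at the price of one level. It has the form of the two-norm inequalities of [LY73].

**Lemma 3** *For $1\le j\le L$ and every $\Psi$,*
$$\|A_j\Psi\|_{[j-1]}\le\lambda\|\Psi\|_{[j]}+\beta\|\Psi\|.$$
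*The same holds for $A_j^{\rm T}$.*

For a given vector, one more level makes little difference for most $j$. This pigeonhole idea is also used in correlation rounding [BRS11]. Applying it at every scale of concentration gives the next lemma.

**Lemma 4** *If $\|\Phi\|=\|\Psi\|=1$, then $\langle\Phi,A\Psi\rangle\le8\eta+\big(2\beta\|\Phi\|^*_{[0]}/\eta\big)^{1/2}$.*

Because this bound does not depend on $p$, duality turns it into a decomposition of $A$. For an $N\times N$ matrix $M$, let $M_{(u)}$ be the submatrix formed by the rows $(u,\cdot)$.

**Lemma 5** *Let $\Lambda=4\beta^2\eta^{-5}(1+\ln(N/\eta))$. There is a matrix $M$ with $\|A-M\|\le10\eta$ and $\|M_{(u)}\|\le\Lambda/\sqrt n$ for every $u$.*

**Proof of Theorem 1.** Minimizing $\|A-M\|$ subject to $\|M_{(u)}\|\le\Lambda/\sqrt n$ is a semidefinite program of size $N^{O(1)}$. Solving it to accuracy $\eta$ gives $\|A-M\|\le11\eta$. Put $M_u=\sqrt n\,M_{(u)}$. Then
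$$\frac1n\langle z\otimes\psi,M(x\otimes\psi)\rangle=\psi^{\rm T}\big(\mathbb E_uz_uM_u\big)\frac{x\otimes\psi}{\sqrt n}.$$
By Lemma 2, $|T(z,y,y,x)|\le13\eta+\|\mathbb E_uz_uM_u\|$. Both $\Lambda$ and $\log N$ are polynomial in $\log(n|X|)/\eta$. Undoing the three modifications, and starting with a suitably smaller $\eta$, proves the theorem. $\square$

## 5 Analysis for MAX-3LIN and MAX-$k$CSP

We now reduce arity $k$ to Theorem 1. For odd $k$ we pair constraints that share a variable, as is usual in refuting random formulas [CGL07].

**Theorem 2** *Fix $k\ge3$ and $\Sigma$. Given an instance with collision parameter $\kappa$, and $0<\varepsilon<1/2$, a randomized algorithm running in time*
$$\exp\big((\kappa\log n/\varepsilon)^{O(1)}\big)$$
*outputs a list that w.h.p. contains an $\varepsilon$-substitute for every assignment. Within the same time bound, it finds w.h.p. an assignment of value at least $\mathrm{OPT}-\varepsilon$.*

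**Proof.** Fix $T=T_\alpha$ and one of its arguments, whose index we call $u$. Every marginal of $|T|$ is at most the corresponding $w(\cdot)$. We construct a $2\eta$-certificate whose width and log-dimension are $(\kappa\log n/\eta)^{O(1)}$.

*Even $k=2h$.* Call one other index $d$. Group the remaining indices into $a,c\in X=[n]^{h-1}$. A cross marginal involves $h$ variables, so $n|X|\,\|\mu\|_F^2\le\kappa$. Since $h\ge2$, the Cauchy–Schwarz inequality gives
$$\|\mu_{ud}\|_F^2\le n^{h-2}\sum_Jw(J)^2=\kappa/n^2.$$
So Theorem 1 applies with $\rho=\kappa$.

*Odd $k=2h+1$.* Call two other indices $v$ and $d$. Group the remaining indices into $a_1,c_1\in[n]^{h-1}$. Each $w(v)$ is at most the corresponding column sum of $W$, so
$$\sum_vw(v)^2\le n^h\|W\|^2\le\kappa/n.$$
Delete the entries of $T$ with $w(v)>\kappa/(\eta n)$. This costs at most $\eta$.

Take a second, primed copy of all indices except $v$. Put $a=(a_1,u',a_1')$ and $c=(c_1,d',c_1')$, both in $X=[n]^{2h-1}$, and define
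$$T'(u,a,c,d)=n\sum_vT(v,u,d,a_1,c_1)\,T(v,u',d',a_1',c_1').$$
Let the arguments of $T$ have entries in $[-1,1]$, with $z$ at index $u$. The Cauchy–Schwarz inequality in $v$ gives
$$T(\dots,z,\dots)^2\le T'(z,y,y',x).\tag{6}$$
Here the entries of $y,y',x$ are products of entries of those arguments, so they lie in $[-1,1]$.

The $(u,a)$ marginal of $|T'|$ is at most $n\,(WW^{\rm T})[(u,a_1),(u',a_1')]$. Its squared Frobenius norm is therefore at most $n^2\|W\|_4^4=\kappa/(n|X|)$. Each of the other cross marginals also takes $h$ variables from each copy, and obeys the same bound.

The $(u,d)$ marginal of $|T'|$ is at most
$$\frac\kappa\eta\,w(u,d)\le\frac\kappa\eta\sum_{J\in[n]^{h-1}}W[(u,J),d].$$
Summing over $J$ multiplies $W$ on the left by a matrix of norm $n^{(h-1)/2}$. Hence $\|n\mu_{ud}\|_4\le\kappa^{5/4}/\eta$.

So Theorem 1, with $\rho=\kappa^2/\eta$, gives an $\eta^2$-certificate $(M_u)$ for $T'$. By (6) and the inequality $\sqrt{\eta^2+t}\le\eta+t/\eta$, the matrices $M_u/\eta$ form a $2\eta$-certificate for the original $T$.

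In both cases take $\eta=\varepsilon/(10|\Sigma|^k)$. Run **Fit** with these certificates $\lceil n(1+\log|\Sigma|)\rceil$ times independently. By Lemma 1 and a union bound, every assignment has an $\varepsilon$-substitute in the list, except with probability $2^{-n}$. For the last claim, use $\varepsilon/k$ in place of $\varepsilon$, round every member of the list, and return the best result. $\square$

For $k=3$ the bound can be stated in a form that allows any degree sequence. Discard variables with $w(i)=0$, and let $P[i,j]=w(i,j)/(2w(i))$.

**Corollary 1** *For every instance of MAX-3CSP over a fixed alphabet, an assignment of value at least $\mathrm{OPT}-\varepsilon$ can be found w.h.p. in time $\exp((\operatorname{tr}(P^4)\log n/\varepsilon)^{O(1)})$.*

**Proof.** Replace variable $i$ by $n_i=\lceil nw(i)\rceil$ copies, and spread each constraint uniformly over the triples of copies. There are at most $4n$ new variables. An assignment to the copies defines a fractional assignment of the same value. So the optimum is unchanged, and solutions can be rounded back without loss. The new matrix $W'$ satisfies
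$$\|W'\|_4^4=\sum_{i,j,i',j'}\frac{w(i,j)\,w(j,i')\,w(i',j')\,w(j',i)}{n_in_jn_{i'}n_{j'}}\le(2/n)^4\operatorname{tr}(P^4).$$
Thus the new instance has $\kappa\le8^4\operatorname{tr}(P^4)$. $\square$

### 5.1 Recovery under Adversarial Perturbation

A substitute is a good starting point for the majority-vote update of [Wat11]. For a system of 3LIN-equations with right-hand sides $b_e$, this update is
$$y_i:=\operatorname{sgn}V_i(y),\qquad V_i(y)=\sum_{e\ni i}b_e\prod_{l\in e\setminus\{i\}}y_l.$$

**Theorem 3** *Fix $C$ and $q<1/2$. Consider a system of 3LIN-equations in which every variable lies in at least $\sqrt n/C$ equations, no two equations share two variables, and any two variables have at most $C$ common neighbors. In time $\exp((\log n)^{O(1)})$ one can list, w.h.p., all assignments that violate at most a fraction $q$ of the equations at every variable.*

**Proof.** We may assume that $n$ is large. Counting paths of length two from a variable shows that it has $O(\sqrt n)$ neighbors. Hence $m=\Theta(n^{3/2})$, and $\kappa=O(1)$ by Proposition 1.

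Let $x$ be an assignment to be listed, and put $\theta=(1-2q)/C$. Then $x_iV_i(x)\ge\theta\sqrt n$ for every $i$. Let $z\in[-1,1]^n$ be the vector of means of an $\varepsilon$-substitute for $x$.

For a sign vector $\sigma$, the sum $\sum_i\sigma_iV_i(z)/m$ consists of three values of $2F-1$, each with one argument $\sigma$ and two arguments $z$. Replacing these $z$'s by $x$ one at a time gives
$$\sum_i|V_i(z)-V_i(x)|\le12\varepsilon m.$$
So one update from $z$ leaves $O(\varepsilon n)$ wrong variables.

We finish as in expander decoding [SS96]. Let $D$ be the current set of wrong variables, and let $t_i$ count the neighbors of $i$ in $D$. Variable $i$ can be wrong after the next update only if $t_i\ge\theta\sqrt n/2$. On the other hand,
$$\sum_it_i^2\le O(\sqrt n)\,|D|+C|D|^2.$$
For a small enough constant $\varepsilon$, each update therefore at least halves $|D|$. So we run $O(\log n)$ updates from every member of the list of Theorem 2, and keep the results that have the required property. $\square$

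### 5.2 Limitations

With $m=n^{k/2-\gamma}$ random constraints and small fixed $\gamma>0$, Theorem 2 gives time $\exp(n^{O(\gamma)})$. A quasi-polynomial scheme for any class containing these hypergraphs would distinguish planted noisy $k$LIN from random $k$LIN at this density. The best known algorithms for that task take time $\exp(n^{\Omega(\gamma)})$ [SH26], and sum-of-squares refutations need degree $n^{\Omega(\gamma)}$ [KMOW17]. This is evidence, though not a proof, that the exponent $k/2$ cannot be lowered.

For even $k$ we can show that quasi-polynomial time is needed. The reduction reads a quadratic polynomial along random curves, as in [BF90].

**Theorem 4** *Assume the randomized ETH, and let $k\ge4$ be even. There is an $\varepsilon>0$ such that, for every $\gamma>0$, weighted MAX-$k$LIN with $\kappa\le k^k$ cannot be approximated within additive error $\varepsilon$ in time $\exp((\log n)^{2-\gamma})$.*

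**Proof.** By [IPZ01, Din07, PY91], the hypothesis gives an $\varepsilon_0>0$ with the following property. For no $\gamma'>0$ can the maximum fraction of edges in a cut of a $t$-vertex graph be approximated within $\varepsilon_0$ in time $2^{O(t^{1-\gamma'})}$. We reduce from this problem.

Let $k=2h$ and $\ell=k-1$. Fix a finite field $\mathbb F$ of characteristic 2 that contains $\ell$ distinct $\ell$th roots of unity. Let $\Omega=\mathbb F^D$, where $\binom D2\ge t$ and $D=O(\sqrt t)$. Give each vertex $v$ its own point $p_v\in\Omega$, having two coordinates 1 and the rest 0.

A *probe* of $p\in\Omega$ consists of the values, at the $\ell$ roots of unity, of a uniformly random curve of degree at most $h-1$ whose value at 0 is $p$. Any $h-1$ points of a probe are independent and uniform. If $p$ is uniform, so are any $h$ of them.

A quadratic polynomial $g$ has degree less than $\ell$ on the curve, and $\ell$ is odd. So its values on a probe sum to $g(p)$. Thus $y=(-1)^{\operatorname{Tr}g}$ has product $y(p)$ over every probe of $p$. The values $y(p_v)$ can be prescribed arbitrarily by choosing the coefficients of $g$.

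Let $f(\xi)=|\xi_1+\dots+\xi_{2\ell}|/(2\ell)$. Its top Fourier coefficient on $\{-1,+1\}^{2\ell}$ is a nonzero multiple of $\binom{2\ell-2}{\ell-1}$, because the second difference of $j\mapsto|2\ell-2j|$ is supported at $j=\ell$. Hence there are a sign $\zeta$ and constants $c_0$ and $c_1>0$ with
$$\mathbb E_af(a_1\xi_1,\dots,a_{2\ell}\xi_{2\ell})=c_0-c_1\prod_i\xi_i\qquad(\xi\in\{-1,+1\}^{2\ell}),\tag{7}$$
where $a$ is a uniform sign vector with product $\zeta$.

A *check* consists of an edge $vv'$, a probe of each of $p_v$ and $p_{v'}$, and such a vector $a$. Let $p_1,\dots,p_{2\ell}$ be the points of its two probes. Our instance has a variable $z_H$ for each check $H$, and $\ell$ tables $Y_1,\dots,Y_\ell$ of variables indexed by $\Omega$. To draw an equation, choose a uniform check $H$, a uniform $i\in[2\ell]$, and a probe $p'_1,\dots,p'_\ell$ of $p_i$. The equation is
$$z_H\,Y_1(p_1')\cdots Y_\ell(p'_\ell)=a_i.$$

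Fix the tables, and let $\overline Y(p)\in[-1,1]$ be the mean of $\prod_jY_j(p_j')$ over the probes of $p$. The *bias* of an assignment is twice its value minus 1. For the best choice of the $z_H$, it equals
$$\mathbb E_Hf\big(a_1\overline Y(p_1),\dots,a_{2\ell}\overline Y(p_{2\ell})\big).$$
This is convex in $\overline Y$, so it is at most its value at some $y:\Omega\to\{-1,+1\}$. By (7), that value is $c_0+c_1\mathbb E_{vv'}[-x_vx_{v'}]$, where $x_v\in[-1,1]$ is the mean product of $y$ over a probe of $p_v$. By multilinearity, the bias is at most
$$c_0+c_1\max_{x\in\{-1,+1\}^t}\mathbb E_{vv'}[-x_vx_{v'}].$$
Taking every table equal to a suitable $(-1)^{\operatorname{Tr}g}$ attains this bound.

The number of checks is a multiple of $|\Omega|$. Duplicate the table variables evenly, so that all $k$ groups of variables have size $n/k$. As in Corollary 1, this preserves the optimum. Any $h$ positions of a random equation are now independent and uniform in their groups. Hence $w(J)\le(k/n)^h$, and $\kappa\le k^k$. Since $n=2^{O(\sqrt t)}$, the theorem follows with $\varepsilon=c_1\varepsilon_0$. $\square$

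## References

[AJT19] V.L. Alev, F.G. Jeronimo, and M. Tulsiani, Approximating constraint satisfaction problems on high-dimensional expanders, in *Proc. FOCS*, 2019.

[AKK99] S. Arora, D. Karger, and M. Karpinski, Polynomial time approximation schemes for dense instances of NP-hard problems, *J. Comput. Syst. Sci.* 58, 1999.

[AR94] N. Alon and Y. Roichman, Random Cayley graphs and expanders, *Random Struct. Algorithms* 5, 1994.

[BF90] D. Beaver and J. Feigenbaum, Hiding instances in multioracle queries, in *Proc. STACS*, 1990.

[BH15] F.G.S.L. Brandão and A.W. Harrow, Estimating operator norms using covering nets, arXiv:1509.05065, 2015.

[BRS11] B. Barak, P. Raghavendra, and D. Steurer, Rounding semidefinite programming hierarchies via global correlation, in *Proc. FOCS*, 2011.

[CGL07] A. Coja-Oghlan, A. Goerdt, and A. Lanka, Strong refutation heuristics for random $k$-SAT, *Combin. Probab. Comput.* 16, 2007.

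[Din07] I. Dinur, The PCP theorem by gap amplification, *J. ACM* 54, 2007.

[dT23] T. d'Orsi and L. Trevisan, A Ihara–Bass formula for non-Boolean matrices and strong refutations of random CSPs, in *Proc. CCC*, 2023.

[FLP16] D. Fotakis, M. Lampis, and V.Th. Paschos, Sub-exponential approximation schemes for CSPs: from dense to almost sparse, in *Proc. STACS*, 2016.

[FPV15] V. Feldman, W. Perkins, and S. Vempala, Subsampled power iteration: a unified algorithm for block models and planted CSP's, in *Proc. NIPS*, 2015.

[GHKM23] V. Guruswami, J.-T. Hsieh, P.K. Kothari, and P. Manohar, Efficient algorithms for semirandom planted CSPs at the refutation threshold, in *Proc. FOCS*, 2023.

[Hås01] J. Håstad, Some optimal inapproximability results, *J. ACM* 48, 2001.

[IPZ01] R. Impagliazzo, R. Paturi, and F. Zane, Which problems have strongly exponential complexity?, *J. Comput. Syst. Sci.* 63, 2001.

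[KM24] P.K. Kothari and P. Manohar, An exponential lower bound for linear 3-query locally correctable codes, in *Proc. STOC*, 2024.

[KMOW17] P.K. Kothari, R. Mori, R. O'Donnell, and D. Witmer, Sum of squares lower bounds for refuting any CSP, in *Proc. STOC*, 2017.

[KW04] I. Kerenidis and R. de Wolf, Exponential lower bound for 2-query locally decodable codes via a quantum argument, *J. Comput. Syst. Sci.* 69, 2004.

[LV03] F. Lazebnik and J. Verstraëte, On hypergraphs of girth five, *Electron. J. Combin.* 10, 2003.

[LY73] A. Lasota and J.A. Yorke, On the existence of invariant measures for piecewise monotonic transformations, *Trans. Amer. Math. Soc.* 186, 1973.

[PY91] C.H. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes, *J. Comput. Syst. Sci.* 43, 1991.

[SH26] A. Schmidhuber and M.B. Hastings, The Kikuchi hierarchy is sharp for $k$XOR, arXiv:2607.29672, 2026.

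[SS96] M. Sipser and D.A. Spielman, Expander codes, *IEEE Trans. Inform. Theory* 42, 1996.

[Tro15] J.A. Tropp, An introduction to matrix concentration inequalities, *Found. Trends Mach. Learn.* 8, 2015.

[Wat11] O. Watanabe, Message passing algorithms for MLS-3LIN problem, Report C-276, Dept. of Math. and Comp. Sci., Tokyo Inst. of Tech., 2011.

[WEM19] A.S. Wein, A. El Alaoui, and C. Moore, The Kikuchi hierarchy and tensor PCA, in *Proc. FOCS*, 2019.

## Appendix A: Proof of Lemmas

**Proof of Lemma 3.** Let $G$ be a level-$(j-1)$ test, and put $\Psi'=\Pi_j\Psi$. Write $S^{\nu\leftarrow c}$ for $S$ with its $\nu$th entry replaced by $c$. The entry $(A_j\Psi)(u,S)$ is either zero or
$$\mathbb E_{\nu\in\text{block }j}\sum_{d,c}B[(u,S_\nu),(d,c)]\,\Psi'(d,S^{\nu\leftarrow c}).$$
The coefficients have total absolute value at most 1. By convexity of a positive semidefinite form, the value of the test on $A_j\Psi$ is at most
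$$\sum_{u,S}\mathbb E_\nu\sum_{d,c}\big|B[(u,S_\nu),(d,c)]\big|\;\Psi'(d,S^{\nu\leftarrow c})^{\rm T}G(u,S)\,\Psi'(d,S^{\nu\leftarrow c}).$$
The test does not depend on block $j$, so $G(u,S)=G(u,S^{\nu\leftarrow c})$. Rename $S^{\nu\leftarrow c}$ as $S$, and sum over the replaced entry. The expression becomes
$$\sum_{d,S}\Psi'(d,S)^{\rm T}\Big(\sum_uQ_S[u,d]\,G(u,S)\Big)\Psi'(d,S),\qquad Q_S=\mathbb E_{\nu\in\text{block }j}Q_{S_\nu}.\tag{8}$$
Only those $S$ whose $j$th block is good contribute. For them, (4) gives $Q_S=Q^0+Z_S$ with $\|Z_S\|\le2\delta=\lambda^2$.

For every $\xi\in\mathbb R^p$ we have $\sum_u\|G(u,S)\xi\|^2\le n\|\xi\|^2$. By (4) and the Cauchy–Schwarz inequality, $\|\sum_uQ^0[u,d]G(u,S)\|\le\beta^2$. So $Q^0$ contributes at most $\beta^2\|\Psi\|^2$ to (8).

The matrices $H(d,S)=\sum_uZ_S[u,d]G(u,S)$ are symmetric, depend only on $d$ and the first $j$ blocks, and satisfy
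$$\sum_d\|H(d,S)\xi\|^2\le\lambda^4\sum_u\|G(u,S)\xi\|^2\le\lambda^4n\|\xi\|^2.$$
Put $|H|=(H^2)^{1/2}$. Then $\lambda^{-2}|H|$, extended by zero where block $j$ is not good, is a level-$j$ test. Since $H\preceq|H|$, the matrices $Z_S$ contribute at most $\lambda^2\|\Psi\|_{[j]}^2$ to (8).

Thus $\|A_j\Psi\|_{[j-1]}^2\le\lambda^2\|\Psi\|_{[j]}^2+\beta^2\|\Psi\|^2$. For $A_j^{\rm T}$, exchange $(u,a)$ with $(d,c)$, and use the matrices $Q'_a$ and the rows of $Q^0$. $\square$

**Proof of Lemma 4.** For an integer $i\ge0$, let $\Phi_j^i$ be the Euclidean projection of $\Phi$ onto the ball $\{\Theta:\|\Theta\|_{[j]}\le2^i\}$. Define $\Psi^i_j$ in the same way. By (5), $\Phi_j^i=\Phi$ for $i\ge r$. Every $\Theta$ in the ball satisfies
$$\langle\Phi-\Phi^i_j,\ \Theta-\Phi^i_j\rangle\le0.$$
We draw three consequences, which hold for $\Psi$ as well.

(a) Taking $\Theta=0$ gives $\|\Phi_j^i\|^2\le\langle\Phi,\Phi_j^i\rangle$. Hence $\|\Phi^i_j\|\le1$, and by (5), $\|\Phi^i_j\|^2\le2^i\|\Phi\|^*_{[0]}$.

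(b) Maximizing over $\Theta$ gives
$$2^i\|\Phi-\Phi^i_j\|^*_{[j]}\le\langle\Phi-\Phi^i_j,\Phi^i_j\rangle\le\|\Phi_j^i\|-\|\Phi_j^i\|^2\le\tfrac14.$$
Hence $\|\Phi_j^i-\Phi_j^{i-1}\|^*_{[j]}\le2^{-i}$ for $i\ge1$.

(c) The ball of level $j$ lies in the ball of level $j-1$, so
$$\|\Phi^i_j-\Phi^i_{j-1}\|^2\le\|\Phi-\Phi^i_j\|^2-\|\Phi-\Phi^i_{j-1}\|^2.$$
The right-hand sides sum to at most 1 over $j=1,\dots,L$. Hence $\mathbb E_j\|\Phi^i_j-\Phi^i_{j-1}\|\le L^{-1/2}\le\lambda$.

Let $g$ be the integer with $\beta/\eta\le2^g<2\beta/\eta$. Telescoping gives
$$\langle\Phi,A_j\Psi\rangle=\langle\Phi^g_j,A_j\Psi^g_j\rangle+\sum_{g<i\le r}\Big(\langle\Phi^i_j-\Phi^{i-1}_j,A_j\Psi^i_j\rangle+\langle\Psi^i_j-\Psi^{i-1}_j,A_j^{\rm T}\Phi^{i-1}_j\rangle\Big).$$
By (a), the first term is at most $(2^g\|\Phi\|^*_{[0]})^{1/2}$.

In each inner product of the sum, replace the difference of level $j$ by the corresponding difference of level $j-1$. By (c), this costs at most $2\lambda$ on average over $j$. By (b) and Lemma 3, the resulting inner product is at most $2^{-i}(\lambda2^i+\beta)$. So the average of the sum over $j$ is at most
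$$6r\lambda+2\beta2^{-g}\le8\eta.\qquad\square$$

**Proof of Lemma 5.** For an $N\times N$ matrix $\Gamma$, put $R(\Gamma)=n^{-1/2}\sum_u\|\Gamma_{(u)}\|_{\rm tr}$. The matrices $Z+M$ with $\|Z\|\le10\eta$ and all $\|M_{(u)}\|\le\Lambda/\sqrt n$ form a compact convex set. Its support function is $10\eta\|\Gamma\|_{\rm tr}+\Lambda R(\Gamma)$. So it suffices to prove
$$\langle\Gamma,A\rangle\le10\eta+\Lambda R(\Gamma)\qquad\text{whenever }\|\Gamma\|_{\rm tr}=1.\tag{9}$$

First consider a matrix $UV^{\rm T}$, where $U$ and $V$ are $N\times p$ with orthonormal columns. Regard $\Phi=U/\sqrt p$ and $\Psi=V/\sqrt p$ as unit vectors with entries in $\mathbb R^p$. Then $\langle UV^{\rm T},A\rangle=p\langle\Phi,A\Psi\rangle$.

Let $D_u=U_{(u)}^{\rm T}U_{(u)}$. Since $\sum_uD_u=I$, the matrices $(nD_u)^{1/2}$ form a level-0 test. Also $R(UV^{\rm T})=n^{-1/2}\sum_u\operatorname{tr}D_u^{1/2}$. Write $U_{(u)}=O_uD_u^{1/2}$ with $\|O_u\|\le1$. For every $\Theta$, the Cauchy–Schwarz inequality gives
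$$\sqrt p\,\langle\Phi,\Theta\rangle=\sum_u\big\langle O_uD_u^{1/4},\ \Theta_{(u)}D_u^{1/4}\big\rangle\le\Big(\sum_u\operatorname{tr}D_u^{1/2}\Big)^{1/2}n^{-1/4}\|\Theta\|_{[0]}.$$
Thus $\|\Phi\|^*_{[0]}\le(R(UV^{\rm T})/p)^{1/2}$. Lemma 4 and the inequality $t^{1/4}\le\eta+t/\eta^3$ now give
$$\langle UV^{\rm T},A\rangle\le9\eta p+4\beta^2\eta^{-5}R(UV^{\rm T}).\tag{10}$$

For a general $\Gamma$, take a singular value decomposition $\Gamma=\sum_i\sigma_if_ig_i^{\rm T}$ with $\sigma_1\ge\dots\ge\sigma_N$, and set $\sigma_{N+1}=0$. Put $\Gamma^p=\sum_{i\le p}f_ig_i^{\rm T}$. Then
$$\Gamma=\sum_p(\sigma_p-\sigma_{p+1})\Gamma^p,\qquad\sum_p(\sigma_p-\sigma_{p+1})\,p=1.$$
Since $\langle\Gamma^p,A\rangle\le N$, the terms with $\sigma_p<\eta/N$ contribute at most $\eta$ to $\langle\Gamma,A\rangle$.

For the other terms, $\Gamma^p$ equals $\Gamma$ multiplied on the right by a matrix of norm $1/\sigma_p$. Hence $R(\Gamma^p)\le R(\Gamma)/\sigma_p$. Moreover,
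$$\sum_{p:\ \sigma_p\ge\eta/N}\frac{\sigma_p-\sigma_{p+1}}{\sigma_p}\le\int_0^1\frac{dt}{\max(t,\eta/N)}=1+\ln(N/\eta).$$
Applying (10) to each of these $\Gamma^p$ and summing proves (9). $\square$
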